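# Instability of correspondences of probability measures with overlapping marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the set of probability measures with prescribed overlapping marginals depends on these marginals. For $n$-point spaces, the best Lipschitz constant in total variation is at most $1$ if the pattern of marginals is acyclic, and grows at least like $\exp(cn^2)$ otherwise. If all $r$-dimensional marginals of a $k$-fold product are prescribed, with $2\le r<k$ fixed, it is $\exp(\Theta(n^r))$. We also determine when the dependence is weakly continuous, and prove that the only open-bicommutative normal functors are the power functors.

**Keywords:** probability measure, marginal, open map, bicommutative diagram, normal functor

## 1 Introduction

Eifler [6] and Bergin [3] showed that the set of probability measures on a product with given marginals on the factors varies continuously with the marginals. The note [12] obtains this for compact Hausdorff spaces by reduction to finite spaces. Bogachev and Popova [4] later proved a Lipschitz estimate in the Kantorovich metric.

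The note [12] closes with two generalizations, open-bicommutativity and open-multicommutativity. Both concern marginals that overlap. In the economic interpretation of [3, 12], one knows the joint distribution of incomes over certain groups of periods, and asks how the maximal welfare depends on these data. We determine how much of the continuity theorem survives.

1. For finite spaces the correspondence is always Lipschitz. Its constant is at most $1$ for acyclic patterns of marginals. For every other fixed pattern it is at least $\exp(cn^2)$ on $n$-point spaces, for large $n$. We find the exact order of the exponent for graphs and for the pattern of all $r$-dimensional marginals (Theorem 1).
2. For infinite spaces and a pattern that is not acyclic, continuity fails even along marginals that converge in norm. On cubes it fails along densities that converge in $C^\infty$ (Theorem 2).
3. Suppose that each factor has at least two points. Then weak continuity holds exactly when every factor shared by two marginals is finite (Theorem 3).
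4. A normal functor is open-bicommutative only if it is a power functor (Theorem 4).

Zarichnyi [16] showed that the functor of idempotent measures is not open-bicommutative. On the other hand, open-multicommutativity is asserted for the probability measure functor $P$ in [10, Theorem 3.5], and for $\exp$ and $ccP$ in [9]. Theorem 4 shows that these three assertions are false. The main theorem of [12] is not affected.

For $P$ the failure is easy to check. The measure
$$\tfrac12\bigl(\delta_{(0,-1/n,0)}+\delta_{(1,1/n,1)}\bigr)$$
is determined by its marginals on the coordinates $\{1,2\}$ and $\{2,3\}$, whereas its limit is not. Such loss of information under weak limits is familiar in economics [1]. Our contribution on this side is the two classifications in Theorems 3 and 4.

The main construction is the lower bound in Theorem 1. Vorob'ev [14] proved that acyclicity decides whether consistent marginals always have a joint measure. Theorems 1 and 2 show that it also decides stability. The closest earlier constructions are the following.

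- De Loera and Onn [5] encode arbitrary linear programs in three-way tables. Our doubling block is in their spirit. Their encoding spends new letters on each variable, whereas we need about $n^r$ doublings with $n$ letters.
- Newman [11] packs that many doublings into an $r$-dimensional complex on $n$ vertices to obtain large torsion. For measures one must also prevent mass from escaping to unintended cells.
- Gladkov, Kolesnikov and Zimin [7] study transport with all $r$-dimensional marginals prescribed, and give examples with badly behaved dual solutions. We exclude unintended cells by a quadratic dual function, a standard device in that theory.

## 2 Preliminaries

Compact spaces are Hausdorff, and $P(X)$ is the space of Radon probability measures with the weak\* topology. The total variation norm is written $\|\cdot\|$, so mutually singular probability measures are at distance $2$.

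Let $V=\{1,\dots,k\}$. A *pattern* is a family $H$ of pairwise incomparable nonempty sets with union $V$. Given spaces $X_1,\dots,X_k$, put $X_S=\prod_{i\in S}X_i$, and let $\tau_S$ be the marginal of $\tau\in P(X_V)$ on $X_S$. Define
$$M(\tau)=(\tau_S)_{S\in H}.$$
Families in the image of $M$ are called *feasible*. Our correspondence is $m\mapsto M^{-1}(m)$, defined on the feasible families. We say that $\tau$ is *determined* if $M^{-1}(M(\tau))=\{\tau\}$.

The correspondence is always upper semicontinuous. It is continuous in the Vietoris topology if and only if $M$ is open onto its image. Equivalently, every feasible net converging to $M(\tau)$ has a subnet that lifts to a net converging to $\tau$.

Put $\|m-m'\|=\sum_{S\in H}\|m_S-m'_S\|$. Let $L_H(n)$ be the least $L$ such that
$$\inf_{\tau'\in M^{-1}(m)}\|\tau-\tau'\|\le L\,\|M(\tau)-m\| \tag{1}$$
for all spaces $X_i$ with at most $n$ points, all $\tau$, and all feasible $m$.

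### 2.1 Functors and bicommutative diagrams

A commutative square with maps $X\to Y\to T$ and $X\to Z\to T$ is *bicommutative* if its characteristic map $X\to Y\times_TZ$ is onto. It is *open-bicommutative* if this map is also open. A functor is given either name if it preserves the corresponding squares. It is *open-multicommutative* if it preserves the cones over finite diagrams whose maps to the limit are open and onto [10].

A functor in the category of compact spaces is *normal* [13] if it preserves inverse limits, infinite weight, embeddings, surjections, intersections, preimages, the point and the empty set.

We use three known results.

**(A)** The functor $P$ is bicommutative (see [12]).

**(B)** The marginal map $P(\prod_{j=1}^h Z_j)\to\prod_{j=1}^h P(Z_j)$ is open for all compact spaces $Z_j$ [12].

**(C)** Let $F$ be a normal functor for which the natural map $F(X\times Z)\to F(X)\times F(Z)$ is always a homeomorphism. Then $F$ is isomorphic to a *power functor* $X\mapsto X^\kappa$, where $1\le\kappa\le\omega$ [15].

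### 2.2 Acyclic patterns and frames

A pattern is *acyclic* if its members can be ordered as $S_1,\dots,S_h$ so that, for $j>1$, the set $S_j\cap(S_1\cup\dots\cup S_{j-1})$ lies in one earlier member.

Let $G(H)$ be the graph on $V$ in which two indices are adjacent if they lie in a common member. For $r\ge2$, an *$r$-frame* consists of disjoint sets $V_0,\dots,V_r\subset V$ such that:

- each $V_c$ is connected in $G(H)$;
- any $r$ of these sets meet a common member of $H$;
- no member meets all $r+1$ of them.

**Lemma 1.** *A pattern that is not acyclic has an $r$-frame for some $r\ge2$.*

*Proof.* By [2], $H$ is acyclic if and only if every clique of $G(H)$ lies in a member and $G(H)$ has no chordless cycle of length at least $4$.

A minimal clique lying in no member has at least three vertices, and its singletons form a frame. Given a chordless cycle $v_0,v_1,\dots,v_l$ with $l\ge3$, the sets $\{v_0\}$, $\{v_1\}$ and $\{v_2,\dots,v_l\}$ form a $2$-frame. ∎

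### 2.3 A doubling block

A *line* in a product is obtained by fixing all coordinates but one. The free coordinate is its *direction*. In a product of $r+1$ countable sets, the $r$-dimensional marginals are the sums over lines.

We use two *common* letters $0,1$ and fifteen *private* letters
$$a_1,\dots,a_6,\quad b_1,\dots,b_6,\quad c_0,\ c_1,\quad *.$$
For $l=1,\dots,6$ put $\varepsilon_l=(-1)^{l+1}$, and let
$$(d_1,\dots,d_6)=(0,1,c_0,c_1,c_0,c_1).$$
Of the two letters $b_{l-1},b_l$, with indices modulo $6$, let $b'_l$ have odd index and $b''_l$ even index. Define a function $g$ on triples of letters by
$$
\begin{aligned}
g(a_l,d_l,0)&=g(a_l,b'_l,*)=g(a_l,b''_l,1)=\varepsilon_l,\\
g(a_l,d_l,1)&=g(a_l,b'_l,0)=g(a_l,b''_l,*)=-\varepsilon_l,\\
g(u,c_u,w)&=-2(-1)^{u+w}\qquad(u,w\in\{0,1\}).
\end{aligned}
$$
Define also
$$g_0(*,v,w)=(-1)^{v+w}\qquad(v,w\in\{0,1\}).$$
Both functions vanish on all other triples.

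The four lines $(\cdot,v,w)$ with $v,w$ common are the *entrance lines*. The four lines $(u,\cdot,w)$ with $u,w$ common are the *exit lines*.

**Lemma 2.** *Let $f$ be $g$ or $g_0$, and let $B$ be its support.*

(a) *The sum of $f$ over an entrance line $(\cdot,v,w)$ is $(-1)^{v+w}$. Its sum over an exit line $(u,\cdot,w)$ is $-2(-1)^{u+w}$ for $g$, and $0$ for $g_0$. All other line sums vanish.*

(b) *A function supported in $B$ whose sums vanish on all lines, except possibly the entrance and exit lines, is a multiple of $f$.*

(c) *Every triple in $B$ has a private letter in its first or second place. If the lines $(u,v,\cdot)$ and $(\cdot,v,w)$ both meet $B$, then $(u,v,w)\in B$.*

*Proof.* The statements for $g_0$ are immediate, so let $f=g$.

Each line of the form $(u,v,\cdot)$, $(a_l,\cdot,w)$ or $(\cdot,b_l,w)$ that meets $B$ contains two of its points, with opposite values. A line $(\cdot,c_u,w)$ that meets $B$ carries the value $(-1)^{u+w}$ twice and the value $-2(-1)^{u+w}$ once. The remaining lines that meet $B$ are the entrance and exit lines. Each contains one point of $B$, with the stated value. This proves (a).

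For fixed $l$, the six points with first letter $a_l$ are joined into a cycle by the lines $(a_l,v,\cdot)$ and $(a_l,\cdot,w)$. The lines $(\cdot,b_l,w)$ join consecutive cycles. Thus one value of a function as in (b) determines its values at all these $36$ points. The lines $(\cdot,c_u,w)$ determine the remaining four values. This proves (b).

The first part of (c) follows from the definition. For the second, the set of third letters that occur with an occurring pair $(u,v)$ depends only on $v$. It is $\{0,*\}$ for $v=b_l$ with $l$ odd, $\{1,*\}$ for $v=b_l$ with $l$ even, and $\{0,1\}$ otherwise. ∎

### 2.4 Chains of blocks

Fix $r\ge2$ and consider the slab
$$\Lambda=\{p\in\mathbb Z^{r+1}:\ell(p)\in\{0,1\}\},\qquad \ell(p)=p_0+\dots+p_r.$$
Every line of $\mathbb Z^{r+1}$ contains exactly two points of $\Lambda$, which we call *neighbours*. So each point of $\Lambda$ has one neighbour in each direction.

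A path $p^0,p^1,\dots$ of distinct points in this graph is *good* if nonconsecutive points are never neighbours and every point of $\Lambda$ has a neighbour outside the path. Initial segments of a good path are good.

**Lemma 3.** *There is an infinite good path. For every $q\ge2$ there is a good path $p^0,\dots,p^N$ with $N\ge q^r$ along which each coordinate takes at most $2rq$ values.*

*Proof.* Project $\Lambda$ to $\mathbb Z^r$ by forgetting $p_0$. Over $x$ lie two neighbouring points $x^0,x^1$, with $\ell(x^j)=j$. All other neighbouring pairs have the form $x^0,(x+e_i)^1$. Hence each edge of the grid $\mathbb Z^r$ has exactly one lift.

Let $\Gamma$ be a path in the grid whose nonconsecutive vertices are nonadjacent. Lift its edges. Whenever two consecutive lifts end at different points over their common vertex, insert the edge joining those points. In the resulting path, nonconsecutive points are not neighbours.

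Suppose that all neighbours of $x^0$ lie on this path. Then $x$, $x+e_1$ and $x+e_2$ lie on $\Gamma$, with $x$ between the other two. Both lifted edges end at $x^0$, so $x^1$ is not on the path, a contradiction. The same argument with $x-e_1$ and $x-e_2$ applies to $x^1$. So the lifted path is good.

For the first assertion, take $\Gamma$ to be a half-line. For the second, take a Hamiltonian path of $\{1,\dots,q\}^r$, multiply it by $2$, and insert the midpoints of its edges. ∎

Let $A=\{0,1\}\cup A_0\cup A_1$, where $A_0$ and $A_1$ are disjoint copies of the private letters. Thus $|A|=32$. Put $\Omega=\mathbb Z\times A$, and write the points of $\Omega^{r+1}$ as $(p,\sigma)$, with $p\in\mathbb Z^{r+1}$ and $\sigma\in A^{r+1}$.

Given a good path $p^0,\dots,p^N$, choose three distinct directions $\alpha_l,\beta_l,\gamma_l$ for each $l$. We require that $\alpha_l$ lead from $p^l$ to $p^{l+1}$ when $l<N$, and that $\beta_l$ lead to $p^{l-1}$ when $l>0$.

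Put $e(0)=1$, $e(1)=-1$, and $e=0$ on private letters. Let $f_0=g_0$ and $f_l=g$ for $l\ge1$, where $f_l$ takes its private letters from $A_{l\bmod2}$. Define
$$z_l(p^l,\sigma)=f_l(\sigma_{\alpha_l},\sigma_{\beta_l},\sigma_{\gamma_l})\prod_{i\notin\{\alpha_l,\beta_l,\gamma_l\}}e(\sigma_i),$$
and let $z_l(p,\sigma)=0$ for $p\ne p^l$. Write $D_l$ for the support of $z_l$, and put
$$D=\bigcup_{l=0}^N D_l,\qquad z=\sum_{l=0}^N2^{-l}z_l. \tag{2}$$

**Lemma 4.** *Let $\tau^+$ and $\tau^-$ be the positive and negative parts of $z$, normalized to mass $1$. Each is the only probability measure on $\Omega^{r+1}$ with its $r$-dimensional marginals. Their corresponding $r$-dimensional marginals differ in norm by at most $2^{1-N}$.*

*Proof.* We proceed in three steps.

1) *Line sums.* The entrance lines of block $l$ are the lines over $p^l$ in direction $\alpha_l$ whose fixed letters are all common. Its exit lines are defined in the same way with $\beta_l$. For $l<N$, the entrance lines of block $l$ are exactly the exit lines of block $l+1$.

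On such a line let $\chi=\pm1$ be the product of $e$ over the fixed letters. By Lemma 2(a), the sum of $z$ over the line is
$$2^{-l}\chi-2\cdot2^{-l-1}\chi=0.$$
The only nonzero line sums of $z$ are therefore those on the $2^r$ entrance lines of block $N$. They equal $\pm2^{-N}$.

Summing over the lines in another direction shows that $z$ has total sum zero. Hence
$$\|z^+\|=\|z^-\|\ge\tfrac12\|z_0\|=2^{r-1},$$
which gives the estimate for the marginals.

2) *No mass leaves $D$.* Let $\nu$ be a probability measure with the same line sums as $\tau\in\{\tau^+,\tau^-\}$. It has finite support, because its one-dimensional marginals do.

The function $\ell(p)(\ell(p)-1)$ is nonnegative on $\mathbb Z^{r+1}$ and vanishes exactly on $\Lambda$. It is a sum of functions of at most two coordinates. Since $r\ge2$, its integral against $\nu$ equals its integral against $\tau$, which is zero. Thus $\nu$ is supported over $\Lambda$.

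Suppose $\nu(p,\sigma)>0$. Then every line through $(p,\sigma)$ meets $D$. If $p$ were outside the path, the line towards a neighbour outside the path would miss $D$. Hence $p=p^l$ for some $l$. Write $(u,v,w)=(\sigma_{\alpha_l},\sigma_{\beta_l},\sigma_{\gamma_l})$, and let $B$ be the support of $f_l$.

The neighbour in direction $\gamma_l$ is outside the path, so the line in that direction meets $D_l$. It follows that $(u,v,\cdot)$ meets $B$, and that the letters of $\sigma$ in the remaining $r-2$ places are common.

By Lemma 2(c), one of $u,v$ belongs to $A_{l\bmod2}$. One of the lines in directions $\alpha_l,\beta_l$ keeps this letter fixed. That line cannot meet $D_{l\pm1}$, so it meets $D_l$. Consequently $w\in\{0,1\}\cup A_{l\bmod2}$.

Now consider the line in direction $\alpha_l$. It meets $D_l$ or $D_{l+1}$. In the latter case $v$ and $w$ belong to the alphabets of both blocks, so they are common. The line is then an entrance line and meets $D_l$ as well. In either case $(\cdot,v,w)$ meets $B$, and Lemma 2(c) gives $(p,\sigma)\in D_l$.

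3) *Uniqueness on $D$.* The function $y=\nu-\tau$ is supported in $D$ and has zero line sums. A line that meets two blocks meets consecutive ones, and all its fixed letters are common. It is thus an entrance line of one and an exit line of the other.

Therefore $y|_{D_l}$ sums to zero on every line other than the entrance and exit lines of block $l$. The directions outside $\{\alpha_l,\beta_l,\gamma_l\}$ force the factors $e(\sigma_i)$. Lemma 2(b) then gives $y|_{D_l}=t_lz_l$ for some number $t_l$.

The entrance lines of block $N$ meet no other block, so $t_N=0$. The shared lines give $t_l=2t_{l+1}$ for $l<N$. Hence $y=0$. ∎

## 3 Results

We begin with finite spaces.

**Theorem 1.** *Let $H$ be a pattern with $h$ members, each of size at most $s$.*

(a) *If $H$ is acyclic, then (1) holds with $L=1$, even for arbitrary compact spaces.*

(b) *If $H$ has an $r$-frame and $n\ge128r$, then*
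$$\frac1h\,2^{\lfloor n/(64r)\rfloor^r}\le L_H(n)\le hn^s\,h^{hn^s/2}.$$

*In particular, the following hold for fixed $H$ as $n\to\infty$.*

- *If $H$ is not acyclic, then $\log L_H(n)\ge cn^2$ for some $c=c(H)>0$.*
- *If $H$ is the edge set of a graph containing a cycle, then $\log L_H(n)=\Theta(n^2)$.*
- *If $H$ consists of all $r$-subsets of $V$, where $2\le r<k$, then $\log L_H(n)=\Theta(n^r)$.*

*Proof.* 1) *Acyclic patterns.* Given $\tau$ and a feasible $m$, let $\varphi_S$ be the density of $\tau_S\wedge m_S$ with respect to $\tau_S$. Put
$$\tilde\tau=\Bigl(\min_{S\in H}\varphi_S(x_S)\Bigr)\tau.$$
Then $\tilde\tau_S\le m_S$ for every $S$, and the removed mass $\theta$ satisfies
$$\theta\le\sum_{S\in H}\int(1-\varphi_S)\,d\tau_S=\tfrac12\|M(\tau)-m\|.$$

The nonnegative measures $m_S-\tilde\tau_S$ have mass $\theta$ and agree on overlaps. As in Vorob'ev's theorem, we can glue them one at a time in an acyclic order, using (A). Let $\rho$ be the resulting measure on $X_V$. Then $\tau'=\tilde\tau+\rho$ has marginals $m$, and $\|\tau-\tau'\|\le2\theta$.

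2) *The lower bound.* Let $V_0,\dots,V_r$ be a frame. Define $\iota:\Omega^{r+1}\to\Omega^V$ by copying coordinate $c$ to every index in $V_c$ and putting a fixed element at all other indices.

Take the measures $\tau^\pm$ of Lemma 4. Their images $\iota_*\tau^\pm$ are determined. Indeed, let $\nu$ have the same marginals as one of them. Its coordinates outside the frame are almost surely fixed. Adjacent coordinates in $V_c$ agree almost surely, so by connectedness all coordinates in $V_c$ agree. Thus $\nu=\iota_*\nu'$ for some $\nu'$. Any $r$ sets of the frame meet a common member, so all $r$-dimensional marginals of $\nu'$ are prescribed, and Lemma 4 applies.

No member meets all the sets of the frame. Hence Lemma 4 also gives
$$\|M(\iota_*\tau^+)-M(\iota_*\tau^-)\|\le h\,2^{1-N},\qquad \|\iota_*\tau^+-\iota_*\tau^-\|=2.$$
Use the path of Lemma 3 with $q=\lfloor n/(64r)\rfloor$. Each coordinate takes at most $32\cdot2rq\le n$ values. Therefore $L_H(n)\ge2^N/h$, with $N\ge q^r$.

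3) *The upper bound.* This is the usual determinant estimate for a Hoffman constant [8]. The matrix of $M$ has entries $0$ and $1$, at most $R=hn^s$ rows, and $h$ ones in each column. By Hadamard's inequality, its minors have absolute value at most $h^{R/2}$.

Choose $\nu\in M^{-1}(m)$ and a closed orthant containing $\nu-\tau$. Consider the polyhedron of vectors $w$ in this orthant with $Mw=m-M(\tau)$. Its vertices are supported on linearly independent columns. By Cramer's rule they satisfy
$$\|w\|\le Rh^{R/2}\|m-M(\tau)\|.$$

Write $\nu-\tau=w+w'$, where $w$ is a convex combination of vertices and $w'$ lies in the recession cone. Each coordinate of $w$ lies between $0$ and the corresponding coordinate of $\nu-\tau$. So $\tau+w$ is nonnegative and has marginals $m$. This proves (b).

The three consequences follow from Lemma 1 and two observations. A frame has $r\le s$. For the pattern of all $r$-subsets, any $r+1$ singletons form an $r$-frame. ∎

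On infinite spaces, an infinite chain of blocks destroys continuity.

**Theorem 2.** *Let $H$ be a pattern that is not acyclic, and let all $X_i$ be infinite compact spaces. There are measures $\tau_N\to\tau$ in norm such that $M^{-1}(M(\tau_N))$ does not converge to $M^{-1}(M(\tau))$ in the Vietoris topology of the weak\* topology.*

*If all $X_i=[0,1]$, these measures can be chosen with smooth densities that converge uniformly with all derivatives.*

*Proof.* Choose a frame and an infinite good path, and construct the blocks $z_l$ for all $l\ge0$. The series (2) now converges in norm, and all line sums of its limit vanish. Let $\tau$ and $\tau'$ be the images under $\iota$ of the normalized positive and negative parts of this limit. They are distinct, and $M(\tau)=M(\tau')$.

Let $\tau_N$ be the image of the normalized positive part of the $N$th partial sum. Then $\tau_N\to\tau$ in norm, and each $\tau_N$ is determined. Transfer all these measures to $X_V$ by arbitrary injections $\Omega\to X_i$. Each $\tau_N$ remains determined, since its one-dimensional marginals have finite support. The fibres $\{\tau_N\}$ converge to $\{\tau\}$, while the fibre over $M(\tau)$ also contains $\tau'$.

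For the smooth version, assign disjoint open intervals in $[0,1]$ to the elements $(t,a)\in\Omega$, of lengths $c(1+|t|)^{-2}$ for a small $c>0$. Put on each interval a rescaled copy of one smooth compactly supported probability density. Replace every point mass on $\Omega^V$ by the corresponding product density on a box.

We have $|p^l|=O(l+1)$. So for each $j$, block $l$ contributes $O\bigl(2^{-l}(l+1)^{2(k+j)}\bigr)$ to the $C^j$ norm. Thus the smoothed $\tau_N$ converge to the smoothed $\tau$ in $C^\infty$. The smoothed $\tau$ and $\tau'$ still have equal marginals.

Suppose that $\nu$ has the marginals of the smoothed $\tau_N$. Its masses on the boxes form a measure on $\Omega^V$ with the marginals of $\tau_N$, so this measure equals $\tau_N$. Hence $\nu(U)=0$, where $U$ is the open box of a fixed point at which $z_0<0$. The set $\{\nu:\nu(U)>0\}$ is weak\* open. It contains the smoothed $\tau'$ and misses all the approximating fibres. ∎

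If the marginals converge only weakly, acyclicity no longer helps.

**Theorem 3.** *Let $H$ be a pattern, and let each $X_i$ be a compact space with at least two points.*

(a) *The correspondence $M^{-1}$ is continuous if and only if $X_i$ is finite for every index $i$ that lies in at least two members of $H$.*

(b) *Suppose that $G(H)$ is connected and no $X_i$ has isolated points. Then $M^{-1}$ is continuous at a feasible $m$ if and only if $M^{-1}(m)$ is a singleton.*

*Proof.* 1) *Necessity in (a).* Let $i\in S\cap S'$ for distinct members $S,S'$, and let $X_i$ be infinite. Put $U=(S\cup S')\setminus\{i\}$. Choose two points $0,1$ in each $X_u$ with $u\in U$, and fix the coordinates outside $S\cup S'$. Choose a non-isolated point $t\in X_i$ and another point $t'\in X_i$.

Let $E$ and $O$ be the sets of vectors in $\{0,1\}^U$ with even and odd sum, and let $\mu_E,\mu_O$ be their uniform measures. Put
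$$\tau=\tfrac12(\mu_E\otimes\delta_t+\mu_O\otimes\delta_{t'}),\qquad
\tau'=\tfrac12(\mu_O\otimes\delta_t+\mu_E\otimes\delta_{t'}).$$
These measures have equal marginals on every proper subset of $S\cup S'$. No member contains $S\cup S'$, so $M(\tau)=M(\tau')$.

Move the atoms $(x,t)$ of $\tau$, for $x\in E$, to $(x,t_x)$. Here the $t_x$ are distinct, different from $t'$, and arbitrarily close to $t$. Each pair $\{u,i\}$ with $u\in U$ lies in a member. So for any measure with the perturbed marginals, the value $t_x$ of coordinate $i$ forces the $U$-coordinates to equal $x$. Every such measure is carried by the fixed closed set
$$(E\times X_i)\cup(\{0,1\}^U\times\{t'\}).$$
This set does not carry $\tau'$, so $M$ is not open at $\tau'$.

2) *Sufficiency in (a).* We first extend (B) to a finite base $T$. Let $\tau\in P(T\times\prod_jZ_j)$. Suppose that measures on the spaces $T\times Z_j$ have a common marginal on $T$ and converge to the marginals of $\tau$. Then, along a subnet, they have joint measures converging to $\tau$. Indeed, over a point of $T$ of positive limiting mass we apply (B) to the conditional measures. Over any other point we use the product of the conditional measures, whose weight tends to zero.

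Now let $Q$ be the set of indices lying in at least two members, so that $X_Q$ is finite. Let $m^\lambda\to M(\tau)$ be a feasible net. We pass to subnets as needed.

An affine surjection of polytopes is open [12]. Hence there are $\rho^\lambda\to\tau_Q$ in $P(X_Q)$ that agree with $m^\lambda_S$ on $X_{S\cap Q}$ for every $S$. Gluing $\rho^\lambda$ and $m^\lambda_S$ over the finite base $X_{S\cap Q}$ gives measures converging to $\tau_{Q\cup S}$. The sets $S\setminus Q$ are disjoint, so we can glue these measures over $X_Q$. This gives lifts of $m^\lambda$ converging to $\tau$.

3) *Part (b).* Consider the finitely supported measures whose atoms differ from one another in every coordinate. They are dense, because there are no isolated points.

They are also determined. If each $S$-projection of a point is the projection of an atom, then connectedness of $G(H)$ forces all these atoms to coincide. The weights can be read from a single coordinate.

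So every $\tau\in M^{-1}(m)$ is a limit of determined measures, and continuity at $m$ forces $M^{-1}(m)=\{\tau\}$. The converse follows from upper semicontinuity. ∎

Finally, we replace $P$ by an arbitrary normal functor.

**Theorem 4.** *For a normal functor $F$ the following are equivalent:*

(i) *$F$ is open-multicommutative;*

(ii) *$F$ is open-bicommutative;*

(iii) *$F$ is isomorphic to a power functor.*

*Proof.* Power functors preserve limits and open surjections, so (iii) implies (i). Condition (ii) is a special case of (i). It remains to derive (iii) from (ii).

Let $K=X\times Z$, where $X$ and $Z$ are nonempty compact spaces. Applying (ii) to the product square over a point shows that $F(K)\to F(X)\times F(Z)$ is onto. By (C), it suffices to prove that this map is injective. Let $a,b\in F(K)$ have the same image.

Let $T=(K\times\mathbb N)\cup\{\infty\}$ be the one-point compactification of $K\times\mathbb N$, and put $Y=X\times T\times Z$. The projections $f:Y\to X\times T$ and $f':Y\to T\times Z$ form a pullback square over $T$. By (ii), the map
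$$\chi=(Ff,Ff'):F(Y)\to F(X\times T)\times_{F(T)}F(T\times Z)$$
is open. Define embeddings $K\to Y$ by
$$j_n(x,z)=(x,(x,z,n),z),\qquad j_\infty(x,z)=(x,\infty,z).$$

1) We have $Fj_n(a)\to Fj_\infty(a)$. Indeed, $T$ is the inverse limit of the spaces $T_m$ obtained by collapsing $K\times\{n:n>m\}$ to $\infty$. For $n>m$, the maps $j_n$ and $j_\infty$ agree after projection to $X\times T_m\times Z$. The claim follows because $F$ preserves inverse limits.

2) The point $Fj_n(a)$ is alone in its $\chi$-fibre. Indeed, $F$ preserves preimages and intersections, so every point of that fibre lies in
$$F\bigl(f^{-1}(fj_n(K))\cap f'^{-1}(f'j_n(K))\bigr)=F(j_n(K)).$$
On this set $Ff$ is injective, because $fj_n$ is an embedding.

3) The maps $fj_\infty$ and $f'j_\infty$ factor through the projections of $K$ onto $X$ and $Z$, respectively. Hence $\chi Fj_\infty(a)=\chi Fj_\infty(b)$.

By openness of $\chi$ and step 1, every neighbourhood of $Fj_\infty(b)$ meets the fibre of $Fj_n(a)$ for large $n$. By step 2, it then contains $Fj_n(a)$. Thus $Fj_\infty(a)=Fj_\infty(b)$. Since $j_\infty$ is an embedding, $a=b$. ∎

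## 4 Remarks

The lower bounds also apply to the maximal welfare $m\mapsto\max_{\nu\in M^{-1}(m)}\int u\,d\nu$. In Theorem 1(b), let $u$ be the indicator of the support of $\iota_*\tau^+$. Then a change of size $\exp(-cn^r)$ in the marginals moves the maximum from $1$ to $0$. In the smooth part of Theorem 2, let $u$ be continuous, positive on the box $U$ and zero elsewhere. The maximum is then zero along the sequence and positive at the limit.

Theorem 1 gives the order of $\log L_H(n)$ whenever $H$ has an $s$-frame, where $s$ is the largest size of a member. For the other patterns that are not acyclic, it places this order between $n^r$ and $n^s$, where $r$ is the largest order of a frame. We do not determine it in general.

The proof of Theorem 4 uses preservation of preimages. It says nothing about functors that lack this property, such as the superextension and the functor of inclusion hyperspaces.
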